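# Identifying vaccine effects under broken blinding without deceiving participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adverse events can reveal to participants in a vaccine trial which treatment they received. The estimated vaccine efficacy (VE) then mixes immunological and behavioral effects. A four-arm trial in which some participants are lied to would separate the two. Without such a trial, unmeasured common causes of belief and infection leave only bounds. We show that lying is unnecessary. We introduce a design that truthfully discloses the treatment to randomly selected participants, by known rules that respond to their reported beliefs. The design point identifies the VE at any fixed belief, including the VE under intact blinding, whenever participants can be moved to that belief by evidence. Confounding is unrestricted, beliefs may vary over time, and no model of belief updating is needed. We then prove that the design is optimal among all trials that do not deceive, and we determine the exact minimax factor by which honesty inflates the sample size. In an example based on the adverse event rates of a COVID-19 vaccine trial, this factor is below three.

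## 1 Introduction

Blinding is meant to give both arms of a vaccine trial the same beliefs about their treatment, so that they behave alike. It can fail when the vaccine causes more adverse events (AEs) than the placebo. In the ENSEMBLE2 trial (Hardt et al., 2022), as analyzed by Axelrod et al. (2025), AEs were reported by 57.3% of vaccine recipients and 22.5% of placebo recipients.

Stensrud et al. (2024) separated immunological from behavioral effects through a hypothetical four-arm trial that randomizes both the treatment and what participants are told about it. Because that trial requires lying, they gave conditions for identifying its results from a standard trial in which belief is measured. These conditions exclude unmeasured common causes of belief and infection. Axelrod et al. (2025) allowed such causes and derived bounds. Their bounds can be narrow when the directions of confounding and of the behavioral effect are known. Otherwise they say little about a rare outcome: in their semi-synthetic analysis of ENSEMBLE2, the bounds for one immunological VE run from below −1000% to 97.7%.

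This leaves a basic question. Which results of the four-arm trial can be obtained by *some* trial that never deceives, and at what cost? We answer it with a design that we call *titration*, and prove four main results.

1. Titration point identifies the VE at a fixed belief under arbitrary confounding, subject to a condition that can be checked from the data (Theorem 1).
2. For every type of participant, titration produces the desired belief with essentially the largest probability that any honest trial can achieve. What it fails to identify, no honest trial identifies (Theorems 2 and 3).
3. The minimax risk over all honest trials, including adaptive ones, is asymptotically an explicit multiple $\kappa$ of the risk of the deceptive trial. We also determine the risk when $\kappa=\infty$ (Theorems 4 and 5).
4. For a binary belief, the data from any finite honest protocol can be simulated, to any accuracy, from a titration followed by one message (Theorem 6).

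Earlier non-deceptive approaches vary the announced allocation ratio (Malani, 2006; Chassang et al., 2015; George et al., 2018). They control belief before AEs occur, and Proposition 1 shows that they can be slower than titration by a polynomial factor. Other approaches use instruments (Chaibub Neto, 2016), proxies for unblinding (Xu et al., 2026), or non-targeted infections (Etievant, 2026), each with further structural assumptions. Balla-Elliott (2025) uses elicited beliefs to identify average slopes in information provision experiments.

Our disclosure device comes from information design (Aumann and Maschler, 1995). For one visit and a known belief threshold, the bound in Theorem 2(i) and the signal attaining it are those of the leading example of Kamenica and Gentzkow (2011). Gradual disclosure appears in Ely (2017), and Pan et al. (2026) learn a receiver's threshold over repeated interactions. The weighting follows Horvitz and Thompson (1952) and Robins (1986). Our contribution is to use disclosure with feedback as an intervention on a confounded belief, and to develop its identification and optimality theory.

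Section 2 reviews the framework, and Section 3 defines honest trials. Section 4 presents the design, and Section 5 its optimality. Section 6 treats continuous beliefs, and Section 7 returns to ENSEMBLE2. Proofs are in the Appendix.

## 2 Review of the existing framework

### 2.1 Notation

Let $A=1$ denote vaccine and $A=0$ placebo. Let $S$ denote the AEs and $Y\in\{0,1\}$ infection. The reported belief $B$ takes values in a finite scale $\mathcal B\subset[0,1]$. Axelrod et al. (2025) use $\mathcal B=\{0,1\}$, for "placebo" and "vaccine". A level $1/2$, for "cannot tell", may be added.

Belief is recorded at $J\ge1$ visits, for example one after each dose. The last report at visit $j$ is $B_j$, and $Y$ is recorded after visit $J$.

The *response type* $T$ lists the AEs and reports that a participant would produce under each treatment and each sequence of messages. Participants are independent draws from a joint law of $T$ and the potential outcomes. This law is unrestricted, so unmeasured variables may affect AEs, beliefs and infection in any way. The trial's random numbers are independent of the participants.

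We retain the exclusion restriction of Stensrud et al. (2024) and Axelrod et al. (2025), and apply it to all messages considered here.

**Assumption 1** (Partial isolation). Messages affect the outcome only through belief: $Y=Y^{A,B_1,\dots,B_J}$.

### 2.2 Causal estimands

Write $Y^{a,b}$ for the outcome under treatment $a$ when every visit ends with belief $b$. For a given target $b$, let
$$\mu_a=E(Y^{a,b}),\qquad VE(b)=1-\mu_1/\mu_0 .$$
With one visit and a binary belief, $VE(0)$ and $VE(1)$ are the immunological effects of the four-arm trial, in which belief equals the message. The same four means give the behavioral effects and the total effect $VE_T=1-E(Y^{1,1})/E(Y^{0,0})$. The effect $VE(1/2)$ is the VE under intact blinding.

### 2.3 Point identification and bounds

In a standard trial with $J=1$, we have $\mu_a=E(Y\mid A=a,B=b)$ if belief is unconfounded. In general, for a binary belief, the linear programming bounds of Axelrod et al. (2025, Proposition 1) amount to
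$$\Pr(Y=1,B=b\mid A=a)\le\mu_a\le\Pr(Y=1,B=b\mid A=a)+\Pr(B\ne b\mid A=a).\tag{1}$$
The width of (1) typically far exceeds the infection risk.

## 3 Motivation for honest trials

Suppose that ENSEMBLE2 participants judge their treatment from AEs alone. Announce that the treatment will be disclosed to a random 60.7% of vaccinees with an AE, and to a random 44.9% of placebo recipients without one.

In *each* arm, 22.5% of participants now have an AE and no disclosure, and 42.7% have neither. Among those not told, an AE says nothing about treatment. Unblinding some participants has restored blinding for the rest. The selection probabilities are known, so weighting the rest recovers the whole population.

In practice, beliefs also depend on private experiences and on personality. We therefore let the messages respond to the reports.

**Definition** (Honest trial). Each participant is told her allocation probability $p\in(0,1)$, which is chosen before anything is recorded about her. Each subsequent message is drawn from a distribution $Q(\cdot\mid A)$ on a countable set, and she is shown both $Q(\cdot\mid1)$ and $Q(\cdot\mid0)$. Each visit contains finitely many messages. The choice of these distributions, and of when to end a visit, may depend on her AEs, reports and earlier messages, but not directly on $A$. All choices may depend on data already recorded for other participants.

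Blinded trials, open-label trials and trials with varying allocation ratios are all honest. We write $p_1=p$ and $p_0=1-p$. The evidence that the trial has supplied to a participant is summarized by the *announced log odds*
$$X=\operatorname{logit}p+\sum_{\text{messages }m\text{ so far}}\log\frac{Q(m\mid1)}{Q(m\mid0)}\ \in[-\infty,\infty].$$

## 4 Point identification of vaccine effects by titration

### 4.1 The design

A *lottery of size $d$ for treatment $a$* works as follows. If $A=a$, the participant is told so with probability $1-e^{-d}$. In all other cases she receives the message "no disclosure". This message lowers $X$ by $d$ if $a=1$, and raises it by $d$ if $a=0$.

Fix $p$, a target $b$, a step $\varepsilon>0$ and a cap $K$. At each visit, proceed as follows.

1. Ask for the belief $B$.
2. If $B>b$, run a lottery for the vaccine. If $B<b$, run a lottery for the placebo. Then ask again.
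3. End the visit when $B=b$, or after $K$ lotteries.

Within a visit, lotteries have size $\varepsilon$ until the report first jumps from one side of $b$ to the other. From then on, each has half the size of the previous one. A participant who has been told her treatment receives no further lotteries. We allow $K=\infty$ when the visits end almost surely.

### 4.2 Identification

Let $R$ indicate that the participant is never told and ends every visit at $b$. Let $L$ be the total size of the lotteries run for the treatment that she actually received. Define the observed weight
$$Z_a=\mathbb I\{A=a\}\,R\,e^{L}/p_a .$$

Now consider the course that the protocol would take under treatment $a$ if every lottery returned "no disclosure". Let $C^a$ indicate that every visit of this course ends at $b$, and let $L^a$ be the total size of its lotteries for $a$. Both are functions of $T$.

**Theorem 1.** *Under Assumption 1, $E(Z_aY)=E(C^aY^{a,b})$ and $E(Z_a)=\Pr(C^a=1)$. Hence*
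$$E(Z_aY)\le\mu_a\le E(Z_aY)+1-E(Z_a).\tag{2}$$
*In particular, if $E(Z_0)=E(Z_1)=1$, then*
$$VE(b)=1-\frac{E(Z_1Y)}{E(Z_0Y)}.\tag{3}$$

Participants need not be Bayesian, and their reports need not be monotone in the evidence. With $K=0$ and $J=1$, the bounds (2) are the bounds (1). Randomizing the target $b$ across participants identifies all four means of the four-arm trial, and therefore also the behavioral and total effects.

## 5 Optimality among all honest trials

To say what honest trials cannot do, we need participants whose beliefs depend on the evidence rather than on its wording.

**Assumption 2** (Response to evidence). For each $a$ and $j$, the type $T$ determines a nondecreasing function $\beta^a_j:[-\infty,\infty]\to\mathcal B$, none of whose level sets is a single point. Under treatment $a$, if all earlier visits ended at $b$, each report at visit $j$ equals $\beta^a_j(X)$.

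These functions are unknown and may differ arbitrarily between participants. The assumption covers Bayesian participants with any private information. It also covers wishful thinking, over- and under-reaction, and participants who never change their minds.

### 5.1 The attainable probability of a belief

Let $I^a_j=\{x:\beta^a_j(x)=b\}$. A participant is *reachable* under $a$ if all $J$ of these intervals are nonempty. In that case, put $x^*_0=\operatorname{logit}p$, and let $x^*_j$ be the point nearest to $x^*_{j-1}$ in the closure of $I^a_j$. This recursion is the play operator of Krasnosel'skii and Pokrovskii (1989). Using the path for $a=1$ and for $a=0$, respectively, define
$$D_1(p)=\sum_{j=1}^J(x^*_{j-1}-x^*_j)_+,\qquad D_0(p)=\sum_{j=1}^J(x^*_j-x^*_{j-1})_+ .$$
Set $D_a(p)=\infty$ for unreachable participants. Thus $D_a$ is the amount of evidence against the truth that is needed to hold the belief at $b$. Let
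$$r_a(p)=p_a\,e^{-D_a(p)} .$$

**Theorem 2.** *Under Assumption 2, the following hold for $a=0,1$.*

*(i) In every honest trial, $\Pr(A=a,\ B_1=\dots=B_J=b\mid T,p)\le r_a(p)$.*

*(ii) Under titration, every reachable participant has $C^a=1$ for all sufficiently large $K$. Whenever $C^a=1$,*
$$D_a(p)\le L^a\le D_a(p)+3J\varepsilon ,$$
*and so $\Pr(A=a,R=1\mid T)\ge e^{-3J\varepsilon}r_a(p)$.*

One protocol, which uses no knowledge of $T$, is thus nearly optimal for all types and both arms at once.

### 5.2 Sharp bounds

Let $\pi_a$ be the proportion of participants who are unreachable under $a$. Let $\mu_a^-=E(Y^{a,b}\,\mathbb I\{\text{reachable under }a\})$.

**Theorem 3.** *Under Assumptions 1 and 2, the values of $(\mu_0,\mu_1)$ compatible with the data laws of all honest trials form the rectangle $\prod_a[\mu_a^-,\mu_a^-+\pi_a]$. The bounds (2) converge to these limits as $K\to\infty$.*

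Thus $\mu_a$ can be identified without deception if and only if $\pi_a=0$.

### 5.3 The price of honesty

Let $F$ be the law of $T$, and let $\eta_a(T)=\Pr(Y^{a,b}=1\mid T)$. For $0<\rho\le1$, let $\mathcal P(F,\rho)$ contain all populations with type law $F$ and $\eta_0,\eta_1\le\rho$. Small $\rho$ describes a rare infection, and $\rho=1$ imposes no restriction. For $\Delta=\mu_1-\mu_0$, define
$$\mathcal R_n=\inf\ \sup_{\mathcal P(F,\rho)}E(\hat\Delta-\Delta)^2 ,$$
where the infimum is over all honest trials with $n$ participants and all estimators. Put $\rho_*=\min(\rho,1/2)$, $\sigma^2=\rho_*(1-\rho_*)$, and
$$\kappa=\frac14\inf_{0<p<1}E\left\{\frac1{r_1(p)}+\frac1{r_0(p)}\right\}\in[1,\infty].$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(i) We have $n\mathcal R_n\le4\kappa\sigma^2$ for every $n$, and*
$$\lim_{n\to\infty}n\,\mathcal R_n=4\kappa\sigma^2 .$$
*If $\kappa<\infty$, titration with the sample mean of $(Z_1-Z_0)(Y-\rho_*)$ comes arbitrarily close to this constant.*

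*(ii) Let $\kappa<\infty$, and fix a population with $0<\zeta\le\eta_a\le\rho<1$ for some constant $\zeta$. Let $\phi=\log\{1-VE(b)\}$ and*
$$v(p)=\sum_a\mu_a^{-2}\,E\{\eta_a/r_a(p)\}.$$
*Under titration with $K=\infty$, the sample version of (3) makes $\sqrt n(\hat\phi-\phi)$ asymptotically normal with mean zero and variance at most $e^{3J\varepsilon}v(p)$. Conversely, for every $\delta>0$ and every sequence of honest trials and estimators,*
$$\liminf_n\ \sup\ nE(\hat\phi-\phi)^2\ge(1-\rho)\inf_pv(p).$$
*Here the supremum is over populations with the same $F$ whose risks $\eta_a$ are uniformly within $\delta$ of the given ones.*

A deceptive trial that imposes the belief $b$ has $r_a(p)=p_a$, and the same proof gives it the constant $4\sigma^2$. Hence $\kappa$ is exactly the asymptotic factor by which honesty increases the required sample size. Part (ii) concerns each given population rather than the worst one. If risks are at most 2%, no honest trial improves on the variance of titration, with optimal $p$ and small $\varepsilon$, by more than about 2%.

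The next result holds for every sample size and includes the case $\kappa=\infty$. Let $W_a=e^{D_a(1/2)}$ and
$$e_a=\inf_{c\ge0}\left[\rho^2\{E(1-c/W_a)_+\}^2+\frac\rho n\,E\frac{\min(W_a,c)^2}{W_a}\right].$$

**Theorem 5.** *Under Assumptions 1 and 2, for all $F$, $\rho$ and $n$,*
$$(e_0+e_1)/512\le\mathcal R_n\le16(e_0+e_1).$$
*The upper bound is obtained by titration with truncated weights.*

For example, suppose that $\Pr(W_a>w)$ is of order $w^{-\gamma}$ in both arms. Then $\mathcal R_n$ is of order $1/n$ for $\gamma>1$, $(\log n)/n$ for $\gamma=1$, and $n^{-2\gamma/(1+\gamma)}$ for $0<\gamma<1$. Slow rates are familiar from inverse weighting in a given design (Khan and Tamer, 2010). Here no honest design avoids them.

### 5.4 A complete class of designs

Other estimands, or further assumptions about the outcomes, might seem to call for other designs. For one visit and a binary belief, essentially they do not.

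Call a protocol for one participant *finite* if, given $S$, it has finitely many possible sequences of messages and reports. A *flip protocol* runs lotteries against the initial belief, moving $X$ along a finite grid. It stops when the belief changes, the participant is told, or the grid ends. It then sends one binary message to those not told.

**Theorem 6.** *Let $J=1$ and $\mathcal B=\{0,1\}$, and suppose Assumptions 1 and 2 hold. For every finite honest protocol $\Pi$ and every $\varepsilon>0$, there is a flip protocol whose record can be randomly transformed into a record of $\Pi$, including $Y$, with total variation error at most $\varepsilon$. The error bound holds for each treatment, type and set of potential outcomes. The transformation does not depend on the population.*

In the sense of Blackwell (1953), flip protocols are therefore approximately sufficient for every inferential problem. Applying the theorem to $n$ participants in turn gives error at most $n\varepsilon$, where $\varepsilon$ is arbitrary.

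## 6 Vaccine effects under continuous beliefs

Assumption 1 is more plausible on a fine belief scale. Let $J=1$ and $B=\operatorname{expit}(X+\Lambda^a)$ under treatment $a$, where the private log odds $\Lambda^a$ are part of $T$ and satisfy $|\Lambda^a|\le M$. Fix $F$, and consider all populations in which $\Pr(Y^{1,b}=1\mid T)$ is 1-Lipschitz in $b$.

A trial has *no feedback* if a participant's final $X$ is independent of $\Lambda^A$ given $A$ and $S$. This includes designs that only vary the allocation ratio.

**Proposition 1.** *Under Assumption 1, consider the mean squared error for $E(Y^{1,b})$.*

*(i) For $0<b<1$, one lottery per participant gives an unbiased estimator with variance at most $2e^M/(bn)$.*

*(ii) For $0<b<1$, if $\Lambda^1$ has a bounded density given $S$, every trial without feedback has worst-case error at least a constant times $n^{-2/3}$.*

*(iii) For $b=0$, the minimax error over honest trials is of order $n^{-2/3}$.*

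The placebo arm is symmetric. Exact blinding can therefore be restored at the parametric rate, but only with feedback. Complete certainty in a falsehood can be studied only as a limit.

## 7 Numerical example

We use the ENSEMBLE2 AE rates with a hypothetical model for beliefs. Take one visit, and let the participant's log odds be $X+\lambda(S)+O$. Here $\lambda(1)=\log(0.573/0.225)$ and $\lambda(0)=\log(0.427/0.775)$. The optimism term $O\sim N(0,s^2)$ is independent of $A$ and $S$, and may be related to infection in any way.

For $VE(0)$ and $VE(1)$, the belief is given by the sign of the log odds. For $VE(1/2)$, the target is a vanishingly narrow band around zero. Table 1 reports $(EW_0+EW_1)/2$, the inflation factor under 1:1 allocation, which is an upper bound for $\kappa$. For $s>0$ it follows from
$$E\max(1,e^{\lambda+O})=\Phi(-\lambda/s)+e^{\lambda+s^2/2}\,\Phi(\lambda/s+s).$$

**Table 1.** Sample size of titration (as $\varepsilon\to0$) relative to a deceptive trial.

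| $s$ | $VE(0)$ | $VE(1)$ | $VE(1/2)$ |
|---|---|---|---|
| 0 | 1.44 | 1.32 | 1.76 |
| 0.5 | 1.55 | 1.42 | 1.97 |
| 1 | 2.00 | 1.83 | 2.84 |

Optimizing the allocation lowers the cost further. For $VE(0)$ with $s=0$, we obtain $\kappa=1.23$ at $p=0.29$.

## 8 Discussion

Unmeasured confounding of belief need not force a choice between deception and wide bounds. When participants respond to evidence, it can be removed by design at a quantifiable cost. Titration gives each participant at least as much true information as a blinded trial with the same allocation. It does deliberately influence beliefs, so its rules should be part of informed consent.

The results concern future trials and cannot sharpen the analysis of completed ones. They also rest on Assumption 1 for the *reported* belief. That assumption can fail if beliefs drift between visits, or if participants misreport in order to obtain a disclosure. Strategic reporting changes the design problem (Kolotilin et al., 2017), and we have not treated it.

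For a rare outcome, even a small unreachable fraction widens the bounds appreciably. If the treatment is unmistakable to its recipients, Theorem 3 shows that no honest design helps. A pilot study that records only beliefs can assess reachability and the size of the weights before any infection is observed.

## Description of contents in the appendix

Appendix A proves identification. Appendix B proves the bound for individual participants and the sharp bounds. Appendices C and D prove the minimax results. Appendix E proves the complete class theorem, and Appendix F treats continuous beliefs.

## A Proof of Theorem 1: identification

Condition on $T$, the potential outcomes and $A=a$. Until a disclosure occurs, the protocol follows the course that defines $C^a$ and $L^a$.

A lottery of size $d$ for $a$ returns "no disclosure" with probability $e^{-d}$. A lottery for $1-a$ always does so. Hence $R=1$ has conditional probability $C^ae^{-L^a}$. On that event $L=L^a$, and $Y=Y^{a,b}$ by Assumption 1.

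Given $T$ and the potential outcomes only, we therefore have
$$E(Z_a\mid\cdot)=C^a,\qquad E(Z_a^2\mid\cdot)=C^ae^{L^a}/p_a .\tag{4}$$
Since $Z_aY=Z_aY^{a,b}$, both identities follow. The bounds follow from $0\le(1-C^a)Y^{a,b}\le1-C^a$. ∎

## B Proofs of Theorems 2 and 3

We treat $a=1$. For $a=0$, exchange the treatment labels and reverse the sign of $X$.

### B.1 The upper bound

The probability in Theorem 2(i) is zero for an unreachable participant. Otherwise, let $l_j<u_j$ be the endpoints of $I_j=I^1_j$, and condition on $T$, $p$ and $A=1$.

Each message multiplies $e^{-X}$ by a factor whose conditional mean, given the past of the trial, is
$$\sum_{m:\,Q(m\mid1)>0}Q(m\mid0)\le1 .$$
Thus $e^{-X}$ is a nonnegative supermartingale. Let $X_j$ be the value of $X$ at the end of visit $j$, with $X_0=\operatorname{logit}p$.

Start the nearest-point path at a real $x$ and pass it through $I_{j+1},\dots,I_J$. Let $V_j(x)$ be the exponential of minus its total downward movement. Then $V_J=1$, and
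$$V_{j-1}(x)=\begin{cases}V_j(l_j),&x<l_j,\\ V_j(x),&l_j\le x\le u_j,\\ e^{u_j-x}V_j(u_j),&x>u_j.\end{cases}$$

We claim that $V_j(x)=\min(\alpha_j,\gamma_je^{-x})$, where a term with an infinite coefficient is omitted. This holds for $j=J$ with $\alpha_J=1$ and $\gamma_J=\infty$. If it holds for $j$, then in each of the three cases
$$V_{j-1}(x)=\min\left(\alpha_j,\ \gamma_je^{-l_j},\ \gamma_je^{-x},\ \alpha_je^{u_j-x}\right),$$
which has the same form. Extend $V_j$ to $x=\infty$ by continuity. Each $V_j$ is then a concave nondecreasing function of $e^{-x}$, and $V_j=V_{j-1}$ on $I_j$.

Let $H_j$ indicate that the first $j$ visits end at $b$, with $H_0=1$. If $H_j=1$, then $X_j\in I_j$. Hence, using Jensen's inequality and optional stopping in the second step,
$$E\{H_jV_j(X_j)\}\le E\{H_{j-1}V_{j-1}(X_j)\}\le E\{H_{j-1}V_{j-1}(X_{j-1})\}.$$
It follows that $E(H_J)\le V_0(\operatorname{logit}p)=e^{-D_1(p)}$. Multiplying by $p$ proves Theorem 2(i).

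The argument also shows that $r_1(p)=\min\{\alpha_0p,\gamma_0(1-p)\}$. Consequently, for both arms,
$$r_a\text{ extends to a continuous concave function on }[0,1],\qquad \frac{\min(p,1-p)}{W_a}\le r_a(p)\le\frac1{W_a}.\tag{5}$$

### B.2 Titration attains the bound

Follow the course without disclosures for a reachable participant, with no cap. At visit $j$, steps of size $\varepsilon$ either enter $I_j$ or jump over it. After a jump, $I_j$ lies between two points at distance $\varepsilon$, and the protocol bisects this interval. The bisection ends because $I_j$ has positive length, and its total movement is less than $\varepsilon$. Hence $C^1=1$ for all large $K$.

Let $x_j$ be the position at the end of visit $j$, with $x_0=x_0^*$. We show by induction that $|x_j-x_j^*|\le\varepsilon$.

- If $x_{j-1}\in I_j$, then $x_j=x_{j-1}$. The claim follows because projection onto an interval does not increase distances.
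- If $x_{j-1}$ lies above $I_j$, then $x_j\in[u_j-\varepsilon,u_j]$. Also $x^*_{j-1}\ge u_j-\varepsilon$, so $x_j^*$ lies in the same interval.
- The case in which $x_{j-1}$ lies below $I_j$ is symmetric.

Within a visit, movement opposite to the initial direction occurs only during bisection. The downward movement at visit $j$ is therefore at most
$$(x_{j-1}-x_j)_++\varepsilon\le(x^*_{j-1}-x^*_j)_++3\varepsilon .$$
Summing gives $L^1\le D_1(p)+3J\varepsilon$.

Finally, Appendix A gives $\Pr(A=1,R=1\mid T)=pe^{-L^1}$. Part (i) then gives $L^1\ge D_1(p)$. ∎

### B.3 Proof of Theorem 3

By Theorem 2, $C^a$ increases to the indicator of reachability as $K\to\infty$. By Theorem 1, titration trials therefore determine $\mu_a^-$ and $\pi_a$, and $\mu_a$ lies in the stated interval.

Conversely, no honest trial ever observes $Y^{a,b}$ for a participant who is unreachable under $a$. For these participants, replace it by an independent Bernoulli variable with any chosen mean, separately for each $a$. This changes no data law and produces every point of the rectangle. ∎

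## C Proof of Theorem 4: the price of honesty

### C.1 Upper bounds

Suppose $\kappa<\infty$. Then almost every participant is reachable, and $E\{1/r_a(p)\}<\infty$ for all $p\in(0,1)$ by (5). Take $K=\infty$.

By (4), $(Z_1-Z_0)(Y-\rho_*)$ has mean $\Delta$. Moreover,
$$E\{(Y^{a,b}-\rho_*)^2\mid T\}=\eta_a(1-2\rho_*)+\rho_*^2\le\sigma^2 .$$
Since $Z_0Z_1=0$, (4) and Theorem 2(ii) bound the second moment by $e^{3J\varepsilon}\sigma^2\sum_aE\{1/r_a(p)\}$. Taking the infimum over $p$ and $\varepsilon$ gives $n\mathcal R_n\le4\kappa\sigma^2$.

For (ii), the central limit theorem and the delta method give the influence function $Z_1Y/\mu_1-Z_0Y/\mu_0$. It has mean zero and variance
$$\sum_a\frac{E(\eta_ae^{L^a})}{p_a\mu_a^2}\le e^{3J\varepsilon}v(p).$$

### C.2 The likelihood of an honest trial

For lower bounds, we may reveal all types to the estimator. We vary only $\eta_0$ and $\eta_1$, keeping fixed $F$ and the conditional laws of the other potential outcomes given $T$.

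Let $G_{ia}$ indicate that participant $i$ receives $a$ and ends every visit at $b$. Up to a factor that does not vary, the likelihood is
$$\prod_{i,a}\left[\eta_a(T_i)^{Y_i}\{1-\eta_a(T_i)\}^{1-Y_i}\right]^{G_{ia}}.\tag{6}$$
The indicator $G_{ia}$ is determined before $Y_i$ is recorded. The score contributions are therefore orthogonal, and both Fisher information and Kullback–Leibler divergence add over participants.

The allocation probability of participant $i$ is independent of $T_i$. Theorem 2(i) thus gives, for nonnegative functions $g_a$,
$$\sum_{i,a}E\{G_{ia}\,g_a(T_i)\}\le n\sup_p\sum_aE\{r_a(p)\,g_a(T)\}.\tag{7}$$

### C.3 Lower bounds

**Lemma 1.** *Fix a population whose risks $\eta_a$ are bounded away from 0 and 1, and put $s_a=\eta_a(1-\eta_a)$. Let $\psi(\mu_0,\mu_1)$ be continuously differentiable near this population, with nonzero partial derivatives $c_a$ there. For every $\delta>0$ and every sequence of honest trials and estimators,*
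$$\liminf_n\ \sup\ nE(\hat\psi-\psi)^2\ \ge\ V:=\inf_p\sum_ac_a^2\,E\{s_a/r_a(p)\},$$
*with the supremum taken as in Theorem 4(ii).*

*Proof.* For a pair $h=(h_0,h_1)$ of bounded functions of $T$, set
$$d(h)=\sum_ac_aE(h_a),\qquad \mathcal I(p,h)=\sum_aE\{r_a(p)h_a^2/s_a\}.$$
By (5), $2d(h)-\mathcal I(p,h)$ is continuous and convex in $p\in[0,1]$. It is concave in $h$. Fan's (1953) minimax theorem allows the minimum and supremum of such a function to be exchanged when the minimization is over a compact set. Hence
$$\sup_h\min_p\{2d(h)-\mathcal I(p,h)\}=\min_p\sup_h\{2d(h)-\mathcal I(p,h)\}=V .$$
The last equality follows by pointwise maximization, truncation and monotone convergence. The inner supremum is infinite at $p=0$ and $p=1$.

Fix $0<w<V$. Choose $h$ such that, with $d=d(h)$,
$$\sup_p\mathcal I(p,h)\le2d-w\le d^2/w .$$
In particular $d>0$. Consider the risks $\eta_a+\theta h_a$ for $|\theta|\le t$, which lie in the required neighborhood when $t$ is small. By (6) and (7), the Fisher information of any honest trial satisfies $I_n(\theta)\le\{1+o(1)\}nd^2/w$. Also $\partial\psi/\partial\theta=d+o(1)$. Both error terms vanish as $t\to0$, uniformly in $\theta$, $n$ and the trial.

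Let $f$ be a smooth prior density on $[-t,t]$ that vanishes at the endpoints and has finite Fisher information $I(f)$. The van Trees inequality (Gill and Levit, 1995) states that
$$\int E_\theta(\hat\psi-\psi)^2f\,d\theta\ge\frac{\left(\int(\partial\psi/\partial\theta)f\,d\theta\right)^2}{\int I_n(\theta)f\,d\theta+I(f)} .$$
Multiply by $n$. Let $n\to\infty$, then $t\to0$, and then $w\uparrow V$. ∎

For Theorem 4(i), apply the lemma to $\psi=\Delta$ at the constant risks $\eta_a=\rho_*-\delta$, and let $\delta\to0$. For Theorem 4(ii), apply it to $\psi=\phi$, using $c_a^2=\mu_a^{-2}$ and $s_a\ge(1-\rho)\eta_a$. ∎

## D Proof of Theorem 5: arbitrary response types

Fix an arm $a$, and write $W=W_a$,
$$m(c)=E(1-c/W)_+,\qquad q(c)=E\{\min(W,c)^2/W\}.$$

**Upper bound.** Take $p=1/2$ and $e^{3J\varepsilon}\le2$. Estimate $\mu_a$ by the sample mean of $2\,\mathbb I\{A=a\}R\min(e^L,2c)\,Y$.

When $C^a=1$, we have $W\le e^{L^a}\le2W$. As in Appendix A, the absolute bias is therefore at most
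$$\rho\,m(c)+\rho\Pr(W<\infty,\ C^a=0),$$
and the variance is at most $8\rho\,q(c)/n$. The probability in the bias vanishes as $K\to\infty$. Optimizing $c$ in each arm and using $(x+y)^2\le2x^2+2y^2$ gives the upper bound.

**Lower bound.** For a function $g(T)\in[0,1]$, compare $\eta_a=\rho/4$ with $\eta_a=\rho(1+g)/4$, keeping the other arm fixed. The two values of $\Delta$ differ by $\tau=\rho E(g)/4$.

The divergence of Bernoulli$(x)$ from Bernoulli$(y)$ is at most $(x-y)^2/\{y(1-y)\}$. By (5)–(7), the divergence between the two data laws is thus at most $n\rho E(g^2/W)/3$.

If this is at most $1/3$, Pinsker's inequality bounds the total variation distance $\mathrm{TV}$ by $1/2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) then gives
$$\mathcal R_n\ge\tau^2(1-\mathrm{TV})/8\ge\rho^2\{E(g)\}^2/256 .$$

If $n\rho E(1/W)\le1$, take $g=1$. The choice $c=0$ shows that $e_a\le\rho^2$, so $\mathcal R_n\ge e_a/256$.

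Otherwise, take $g=\min(W/c,1)$. Then $E(g^2/W)=q(c)/c^2$, which decreases continuously from $E(1/W)$ to 0. We may therefore choose $c$ with $n\rho\,q(c)=c^2$. Separating the cases $W\le c$ and $W>c$ gives
$$E(g)=m(c)+q(c)/c=m(c)+\sqrt{q(c)/(n\rho)} .$$
Hence $\rho^2\{E(g)\}^2\ge e_a$, and again $\mathcal R_n\ge e_a/256$. Averaging over the two arms completes the proof. ∎

## E Proof of Theorem 6: the complete class

Condition on $S$, use the allocation probability of $\Pi$, and let $x_0=\operatorname{logit}p$. By symmetry, assume that the initial belief is 1.

Choose a grid $x_0>x_1>\dots>x_N$ with gaps at most $\varepsilon$ that contains every finite value below $x_0$ that $X$ can take under $\Pi$. Let $k$ be the first index at which the participant would report 0, with $k=N+1$ if there is none.

A *transcript* is a sequence of messages and reports. For $k\le N$, the participant's reports under $\Pi$ equal $\mathbb I\{X>x_k\}$. The law $P_{a,k}$ of the transcript given $A=a$ can therefore be computed from $k$. Let $P_{1,N+1}$ be the law for a vaccinee who always reports 1.

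### E.1 The flip protocol

Run vaccine lotteries of sizes $x_{i-1}-x_i$ until the belief changes. For $k\le N$, the change is observed with probability $e^{x_k-x_0}$ in a vaccinee, and with certainty in a placebo recipient. It reveals $k$.

Let $q_a$ be the probability of final belief 0 under $P_{a,k}$. A transcript ending at $X$ has likelihood ratio $e^{X-x_0}$, so $q_1\le e^{x_k-x_0}q_0$. After a change, send the message "down" with probability $d_A$, and "up" otherwise, where
$$d_1=q_1e^{x_0-x_k}\le q_0,\qquad d_0=1-e^{-\varepsilon}(1-q_0)\in[q_0,q_0+\varepsilon].$$
The message "down" has likelihood ratio at most 1 and leaves the belief at 0. The message "up" has likelihood ratio at least $e^\varepsilon$. It raises $X$ to at least $x_{k-1}$ and restores belief 1.

If the grid ends without a change, let $q_0$ be the probability that $\Pi$ reaches $X=-\infty$ for a placebo recipient who reports 1 until then. Send "down" to placebo recipients with probability $q_0$, and never to vaccinees. Then "down" sets $X=-\infty$, and "up" leaves the belief at 1.

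We now simulate a transcript of $\Pi$ whose final belief equals the one actually obtained. By Assumption 1, the observed $Y$ is then the correct outcome for that transcript.

### E.2 Placebo recipients

If $k\le N$, draw from $P_{0,k}$ conditionally on the final belief obtained, with an arbitrary output if that belief has probability zero. The total variation error is at most $d_0-q_0\le\varepsilon$.

If $k=N+1$, draw a transcript conditionally on whether $-\infty$ was reached. Use the report 1 at finite values of $X$, and the observed report at $-\infty$. This simulation is exact.

### E.3 Vaccine recipients

Let $G$ be the last grid index that a vaccinee would reach without disclosure if all $N$ lotteries were run. Then $\Pr(G\ge i)=e^{x_i-x_0}$.

Let $\omega\sim P_{1,N+1}$, and let $x_H$ be the smallest value of $X$ along $\omega$. The maximal inequality for the nonnegative supermartingale $e^{x_0-X}$ gives $\Pr(H\ge i)\le e^{x_i-x_0}$. We can therefore couple $(\omega,G)$ so that $H\le G$. This coupling does not involve $k$.

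If no change is observed, then $G<k$, the value of $G$ is known, and the final belief is 1. Output $\omega$ drawn from its conditional law given $G$. This case contributes the measure
$$\nu_k(\cdot)=\Pr(\omega\in\cdot\,,\ G<k).$$
It is supported on transcripts with $H<k$, on which $P_{1,k}$ and $P_{1,N+1}$ agree. Hence $\nu_k\le P_{1,k}$, with equality if $k=N+1$.

For $k\le N$, the remainder $P_{1,k}-\nu_k$ has total mass $e^{x_k-x_0}$, of which $q_1$ lies on final belief 0. These are exactly the probabilities of a change, and of a change followed by "down". After a change, $k$ is known, so we can draw from the remainder conditionally on the final belief obtained. The output then has law exactly $P_{1,k}$. ∎

## F Proof of Proposition 1: continuous beliefs

**(i)** Take $p=1/2$, so that the first report reveals $\Lambda^A$. One lottery of size $|\Lambda^A-\operatorname{logit}b|$, in the appropriate direction, brings an untold participant exactly to $b$. By (4), the weighted mean is unbiased, with variance at most $2E\{e^{(\Lambda^1-\operatorname{logit}b)_+}\}/n\le2e^M/(bn)$.

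**(ii)** For small $\delta$, compare two risk functions for the vaccine arm: the constant $1/2$, and $b'\mapsto1/2+(\delta-|b'-b|)_+$. Both are 1-Lipschitz, and their targets differ by $\delta$. As in Appendix C.2, the divergence between the data laws is at most
$$4\delta^2\sum_i\Pr(A_i=1,\ |B_i-b|<\delta),$$
where $B_i$ is the final report of participant $i$.

Given $X$ and $S$, the event $|B-b|<\delta$ confines $\Lambda^1$ to an interval of length $O(\delta)$. Without feedback, it therefore has probability $O(\delta)$, and the divergence is $O(n\delta^3)$. Take $\delta$ to be a small multiple of $n^{-1/3}$ and apply the two-point bound of Appendix D.

**(iii)** Use the same two risk functions with $b=0$. The event $B<\delta$ implies $X<\operatorname{logit}\delta+M$. In any honest trial, Markov's inequality for the supermartingale $e^{-X}$ gives
$$\Pr(A=1,X\le x\mid T,p)\le(1-p)e^x .$$
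The probabilities above are thus again $O(\delta)$, and the same lower bound follows.

For the upper bound, apply (i) with target $\delta=n^{-1/3}$. The squared bias is at most $\delta^2$ and the variance is at most $2e^M/(n\delta)$. Both are $O(n^{-2/3})$. ∎
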